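# Learning Mixed Observability Systems with Aperiodic Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed observability system, one part of the state is seen exactly and the other is hidden. Guarantees for spectral learning require that short tests reveal the hidden part. We ask which hidden dynamics can be learned without such a condition. Fix the number of hidden values, and fix a closed semialgebraic class of hidden operators that is closed under products and permits arbitrary sensors. If the class contains no cyclic permutation of hidden values, we show that the distribution of length-$H$ episodes under a memoryless sampling policy can be learned to $\ell_1$ error $\varepsilon$ in time $N^{\mathrm{polylog}(H/\varepsilon)}$, where $N$ is the size of the visible part. If it contains one, learning is as hard as noisy parity over a prime field, and statistical query algorithms need exponential time. The positive result covers order-preserving hidden dynamics, for which statistical query algorithms need quasi-polynomial time already with three hidden values. The main step is a local-to-global theorem: an aperiodic system that agrees closely with a Markov chain on every polylogarithmic set of time steps is close to that chain as a whole.

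## Introduction

An agent often knows its own configuration exactly while remaining uncertain about a small part of its surroundings, such as the length of a queue or the wear of a machine. Mixed observability Markov decision processes describe this situation (Ong et al. 2010). The mixed observability predictive state representation (MO-PSR) uses it for learning (Ong, Grinberg, and Pineau 2013). When histories are grouped by their last visible value, each block of the system-dynamics matrix has rank at most $k$, the number of hidden values.

Small rank gives a compact model, but it does not tell the learner which tests to use. Guarantees for spectral learning assume tests that give well-conditioned matrices (Mossel and Roch 2006; Hsu, Kakade, and Zhang 2012). Recent algorithms weaken or remove this assumption by sampling continuations of chosen histories (Kakade et al. 2023; Liu and Moitra 2025). With ordinary episodes some restriction is needed, because one hidden bit can accumulate a secret parity of the actions (Kearns et al. 1994).

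In this paper we restrict only the kind of change that the hidden component can undergo. The visible dynamics and the sensors are arbitrary. We call a class of hidden dynamics *aperiodic* if it cannot cyclically permute two or more hidden values. An important example is the class of order-preserving transitions that underlies structural results for partially observable control (Lovejoy 1987).

Our main contribution is a dichotomy for fixed $k$ and each fixed *structure class*, as defined below. For an aperiodic class, the law of episodes under a memoryless policy can be learned in quasi-polynomial time, with no assumption on singular values, mixing or separation (Theorem 2). Every other class contains noisy parity over a prime field (Theorem 3). For statistical query algorithms the dichotomy is unconditional.

The learner enlarges the visible state with a finite memory until the data look Markov on every small set of time steps. This is possible for every system with $k$ hidden values, including parity systems, where the resulting model can be useless. Most of the paper is devoted to proving that for aperiodic systems the model is correct (Theorem 1).

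## Technical Background

An episode has $H\ge2$ steps. It starts from a fixed visible value and a hidden value drawn from a distribution $u$ on $\{1,\dots,k\}$. At step $t$, with visible value $x\in\mathcal O^x$, an action $a\in\mathcal A$ is drawn from a *memoryless* policy, that is, one that depends only on $t$ and $x$. From hidden value $y$, the system then emits $\mathbf o=[o^x,o^y]\in\mathcal O$ and moves to $y'$ with probability $M_{t,x,a,\mathbf o}(y,y')$. The next visible value is $o^x$. The learner receives independent episodes and must output a law on episodes whose probabilities it can evaluate. We put $N=H|\mathcal O^x||\mathcal A||\mathcal O|$.

**Systems as graphs.** More generally, a *system* is a finite directed multigraph whose vertices have times in $\{0,\dots,H\}$. There is one source, at time 0, and every edge leads to a later time. Each edge $e$ carries a nonnegative $k\times k$ matrix $M_e$, and the edges leaving any vertex of time less than $H$ satisfy $\sum_eM_e\mathbf 1=\mathbf 1$. A path $w$ from the source to time $H$ has probability $P(w)=uM_w\mathbf 1$, where $M_w$ is the product along $w$.

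A mixed observability system has this form, with vertices $(t,x)$, at most $N$ edges, and the action probabilities absorbed into the matrices. Edges that span several steps arise only in the proofs. A law on paths is *Markov* if the distribution of the next edge depends only on the current vertex.

**Structure classes.** A *structure class* $\mathcal S$ is a set of nonnegative $k\times k$ matrices that is

- topologically closed and semialgebraic (described by finitely many polynomial inequalities, using unions and intersections),
- closed under products, and
- contains every nonnegative diagonal matrix.

The last condition permits arbitrary sensors and visible transitions, since their likelihoods multiply the hidden transition matrix by diagonal matrices. An *$\mathcal S$-system* has all its matrices in $\mathcal S$.

The class is *periodic* if it contains the $0/1$ matrix of a cyclic permutation of two or more hidden values, with zeros outside those values. Otherwise it is *aperiodic*.

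A nonnegative matrix is *order-preserving*, or TP2, if all its $2\times2$ minors are nonnegative. These matrices form a structure class by the Cauchy–Binet formula. It is aperiodic because every cycle inverts some pair. It contains monotone maps, random resets, and the transition matrices of continuous-time birth–death processes (Karlin and McGregor 1959). Block triangular matrices with order-preserving diagonal blocks form another aperiodic class.

**Local closeness.** Throughout, $n\ge2+\log_2H$ is an integer. Two laws on sequences of length $H$ are *$n$-close* if their marginals on every set of at most $n$ coordinates are within $2^{-n}$ in $\ell_1$. We view a path as the sequence $E_1,\dots,E_H$, where $E_t$ is its edge that starts before time $t$ and ends at or after $t$.

We will use an elementary bound. Let $Q$ be a Markov chain. Let $Q'$ be the chain obtained by normalizing nonnegative tables, each within $\delta$ in $\ell_1$ of the corresponding marginal of $Q$ on two consecutive coordinates (with a constant coordinate 0). Replacing one transition kernel at a time gives

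$$\|Q-Q'\|_1\le2H\delta. \tag{1}$$

Positive constants $c,C$, and constants in $O(\cdot)$, depend only on $k$ and $\mathcal S$. They may change from line to line. We write $|M|$ for the sum of the absolute entries of $M$.

**Cited results.** We use three standard theorems.

1. *Brunn–Minkowski.* The $r$-th root of volume is superadditive under Minkowski sums of nonempty compact convex sets in $\mathbb R^r$. The sum of the segments from 0 to the columns of an $r\times k$ matrix has volume equal to the sum of its absolute $r\times r$ minors (Schneider 2014).
2. *Łojasiewicz.* If $f,g\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $g\le Cf^\alpha$ for some $C$ and $\alpha\in(0,1]$ (Bochnak, Coste, and Roy 1998, Section 2.6).
3. *Fourier concentration.* On uniform bits, a CNF with clauses of width $b$ has Fourier weight at most $\gamma$ above degree $O(b\log(2/\gamma))$ (O'Donnell 2014, Section 4.4).

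## Modelling mixed observability systems with a learned memory

A *memory* splits each vertex $(t,x)$ into finitely many states, updated deterministically from the previous state and the current edge. A *transition* is a pair consisting of a state and an outgoing edge. The states and transitions form a new graph, on which $P$ is a system with the same matrices. A *test* at a vertex is any event of the path after that vertex.

### Learning algorithm

The algorithm has one parameter $n$. Put $\delta=2^{-n}/(16H)$. Each vertex $v$ has a list $\mathcal T_v$ of tests, initially empty. Every estimate uses fresh episodes.

1. Build a memory, for $t=1,\dots,H$ in turn.
   - Let $D$ be the number of transitions at step $t$. Estimate their probabilities within $\delta/(2D)$. Call a transition *frequent* if its estimate is at least $\delta/D$.
   - For each frequent transition into $v$, estimate within $\delta/8$ the conditional probability of each test in $\mathcal T_v$.
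   - Choose a maximal set of these transitions whose estimated vectors are pairwise more than $\delta$ apart in $\ell_\infty$. Create a state at $v$ for each. Send every frequent transition into $v$ to such a state within distance $\delta$.
   - Send the other transitions into $v$ to one extra state.
2. Consider each pair of frequent transitions into the same state $z$, and each set of at most $n$ later steps. Estimate the two conditional laws of the transitions at those steps, each within $\delta$ in $\ell_1$. If the estimates are more than $10\delta$ apart, take the event on which the first exceeds the second. With the current memory started at $z$, this event depends only on the future path. Add it to the list at the vertex of $z$, and return to Step 1.
3. If no test was added, estimate the distribution of transitions at each step within $\delta$ in $\ell_1$. Normalize, and output the resulting Markov law $\hat Q$ on the memory graph.

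**Lemma 1.** *For any mixed observability system with $k$ hidden values, with probability at least $0.99$ the algorithm stops in time $N^{O(n)}2^{O(n^2)}$, and there is a Markov law $Q$ on the final memory graph such that $P$ is $n$-close to $Q$ and $\|Q-\hat Q\|_1\le2^{-n}$.*

Proof: Suppose all estimates have their stated accuracy. A transition has a conditional distribution $b$ of the hidden value. A test has a vector $\tau\in[0,1]^k$ of probabilities, and its conditional probability is $b\tau$.

The transitions chosen in Step 1 have distributions at least $3\delta/4$ apart in $\ell_1$. Hence each vertex gets $O(\delta^{-k})$ states. When a test is added, the two transitions satisfy $|(b-b')\tau|\le3\delta$ for every old test and $|(b-b')\tau|\ge4\delta$ for the new one. The test vectors at a vertex are therefore at least $\delta/2$ apart in $\ell_\infty$, and there are $O(N\delta^{-k})$ rounds.

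Each round makes $N^{O(n)}2^{O(n^2)}$ estimates. The inverse accuracies, and the inverse probabilities of the conditioning events, obey the same bound. Hoeffding's inequality and a union bound give the stated time and confidence.

Let $Q$ choose each transition with its probability under $P$ given the current state. Then $P$ and $Q$ have the same one-step marginals, and (1) bounds $\|Q-\hat Q\|_1$. Let $P^t$ follow $Q$ for $t$ steps and then follow $P$ conditioned on the state reached. Thus $P^0=P$ and $P^H=Q$.

The laws $P^{t-1}$ and $P^t$ differ only in whether the future after step $t$ is conditioned on the transition at $t$ or on its end state. For a frequent transition, Step 2 bounds the resulting difference on any $n$ steps by $12\delta$. The other transitions have total probability at most $2\delta$. Summing over $t$ gives $16H\delta=2^{-n}$. ∎

## Consistency results

We now show that local closeness to a Markov law implies global closeness. Fix an aperiodic class $\mathcal S$. Adding all nonnegative matrices of rank at most one leaves it an aperiodic structure class, so we assume it contains them. A system *has rank $r$* if all its matrices have rank at most $r$.

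The proof is an induction on $r$. We assign each step a *hazard*, which measures how far the step is from acting as a scalar. Stretches with little hazard are determined by local statistics. Stretches with much hazard nearly lose rank, and this is where aperiodicity enters. Cutting paths into stretches that have both properties gives a system of lower rank. Its graph may be exponentially large, so none of our bounds may depend on the size of the graph.

### Products of many conditions

To locate these stretches, we need to test conditions at many steps at once.

**Lemma 2.** *There is a constant $C$ with the following property. Let $Q$ be the law of a Markov chain $Z_1,\dots,Z_H$ on finite sets, and let $P$ be any law that is $n^C$-close to $Q$. If $0\le\phi_t\le1$, and $g$ is a function of at most $n$ coordinates with $|g|\le1$, then*

$$\Big|(\mathbb E_P-\mathbb E_Q)\Big[g\prod_t\phi_t(Z_t)\Big]\Big|\le2^{-n}.$$

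Proof: By averaging over independent random thresholds, we may assume that $\phi_t\in\{0,1\}$. Put $f_t=\prod_{s<t}\phi_s(Z_s)$ and $\gamma=2^{-n-3}/H^3$. Call a function *local* if it is a sum of $2^{n^{O(1)}}$ terms, each bounded by 1 and depending on $n^{O(1)}$ coordinates. We first find local functions $p_t$ with $\mathbb E_Q(f_t-p_t)^2\le\gamma$.

Sample $Q$ by drawing the two endpoints and then, recursively, the midpoint of each interval given its ends. Use an independent seed $U_t$ for each draw. Each $Z_t$ depends on at most $b=O(\log H)$ seeds. Let $f_t=\sum_Tf_t^{=T}$ be the orthogonal Efron–Stein decomposition in the seeds (O'Donnell 2014, Section 8.3). Its terms satisfy $\|f_t^{=T}\|_\infty\le2^{|T|}$.

Draw two independent copies of each seed, and let uniform bits choose between them. As a function of these bits, $f_t$ is a CNF of width $b$. Its average noise stability at correlation $\rho$ is $\sum_T((1+\rho)/2)^{|T|}\|f_t^{=T}\|_2^2$. Comparing coefficients of $\rho$, the Efron–Stein weight at degrees at least $2j$ is at most twice the average Fourier weight at degrees at least $j$. This is at most $\gamma$ for some $j=O(n^2)$.

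Let $p_t=\mathbb E[\sum_{|T|<2j}f_t^{=T}\mid Z]$. Conditioning does not increase the error. Given $Z$, the seeds are independent, and the law of each depends on at most three coordinates of $Z$. So $p_t$ is local, where we extend its terms by zero wherever they are undefined.

Now put $a_t=1-\sum_{s<t}(1-\phi_s)p_s$. The same formula with $f_s$ in place of $p_s$ gives $f_t$, so $\mathbb E_Q(a_t-f_t)^2\le H^2\gamma$. Also $a_t=1$ whenever $f_t=1$, so $a_t^2-f_t=(a_t-f_t)^2\ge0$ everywhere. Therefore

$$1-\sum_{t\le H}(1-\phi_t)a_t^2\ \le\ f_{H+1}\ \le\ a_{H+1}^2 .$$

The two bounds are local, and their $Q$-expectations differ by at most $2^{-n-2}$. Multiply by the positive part of $g$, and separately by its negative part. For large $C$, each resulting local function has the same expectation under $P$ and $Q$ to within $2^{-n-2}$. ∎

### Coordinates for a system of rank $r$

Fix an $\mathcal S$-system of rank $r\ge2$. Write $\operatorname{vol}(M)$ for the sum of the absolute $r\times r$ minors of $M$.

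Let $m_e=M_e\mathbf 1$, and write $M_e=\operatorname{diag}(m_e)\bar M_e$ with $\bar M_e$ stochastic and of rank at most $r$. To do so, fill each zero row with a copy of another normalized row; if $M_e=0$, use any stochastic matrix of rank one. Choose rows of $\bar M_e$ that form a basis of its row space of largest Euclidean volume. Repeat rows if needed to obtain an $r\times k$ matrix $B_e$. We call its rows the *lanes* of $e$. By Cramer's rule,

$$\bar M_e=L_eB_e,\qquad |L_e(y,a)|\le1,\qquad L_e\mathbf 1=\mathbf 1 .$$

Put $\lambda_e=1-\operatorname{vol}(B_e)$. Every choice of $r$ rows of $\bar M_e$ has $\operatorname{vol}$ at most $1-\lambda_e$.

Bounding determinants by permanents shows that $\operatorname{vol}(B_e)$ is at most the probability that independent draws from the lanes are all distinct. Hence $\sum_jB_e(a,j)B_e(b,j)\le\lambda_e$ for $a\ne b$. Choose $j$ with $B_e(a,j)\ge1/k$. Then $B_e(b,j)\le k\lambda_e$ for all $b\ne a$, and the inequality $\bar M_e(y,j)\ge0$ gives

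$$L_e(y,a)\ge-k^3\lambda_e. \tag{2}$$

A *step* is a pair $(e,f)$ of consecutive edges. Define

$$R(f\mid e)=\tfrac1r\mathbf 1^\top B_em_f,\qquad W=\frac{B_e\operatorname{diag}(m_f)}{R(f\mid e)},\qquad X=WL_f,\qquad\rho=W\mathbf 1=X\mathbf 1,$$

with $W=0$ when $R(f\mid e)=0$. Then $R(\cdot\mid e)$ is a probability distribution and $\mathbb E_R\rho=\mathbf 1$. When $R(f\mid e)>0$ we have $\sum_a\rho_a=r$. The entries of $X$ are at most $r$ in absolute value, and are at least $-k^4\lambda_f$. Along a path $e,f_1,\dots,f_j$,

$$\prod_{\text{steps}}RX=B_eM_{f_1}\cdots M_{f_{j-1}}\operatorname{diag}(m_{f_j})L_{f_j}. \tag{3}$$

A *context* $\sigma=(d,e)$ is an edge together with its predecessor, if it has one. We allow the numbering of the lanes of $e$ to depend on the context. Renumbering permutes the rows of $B_e$ and the columns of $L_e$ together, and preserves (3).

For a small constant $\theta$, call a step $(e,f)$ *good* if $\lambda_f\le\theta$ and $X$ is entrywise within $\theta$ of a permutation matrix. Otherwise call it *bad*. This does not depend on the numbering. A good step is *twisted* if its permutation is not the identity.

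**Lemma 3.** *For a sufficiently small constant $\theta$, the lanes can be numbered so that every run of consecutive good steps contains at most $2^k$ twisted steps.*

Proof: Constants in this proof are independent of $\theta$. Take a good step $(e,f)$ with permutation $\pi$. For each $a$, choose $y$ with $W(a,y)\ge1/(2k)$. Since $X=WL_f$ and $W\ge0$, inequality (2) shows that row $y$ of $L_f$ is within $O(\theta)$ of the unit vector $\pi(a)$. It then also shows that $W(a',y)=O(\theta)$ for $a'\ne a$. Call $y$ the *entry value* of lane $\pi(a)$ of $f$. The entry values are distinct and have $m_f(y)>0$. Let $U_{ef}$ be their set.

Suppose that $(d,e)$ is also good. At the entry value of lane $a$ of $e$, the row of

$$\bar M_e\operatorname{diag}(m_f)/R(f\mid e)=L_eW$$

is within $O(\theta)$ of row $a$ of $W$. Keep only the rows in $U_{de}$ and the columns in $U_{ef}$, and rescale the rows. The result is within $O(\theta)$ of the $0/1$ matrix of the bijection $U_{de}\to U_{ef}$ induced by $\pi$. It lies in $\mathcal S$, since it was obtained from $M_e$ by diagonal multiplications. There are finitely many such bijections and $\mathcal S$ is closed. So for small $\theta$, the bijection itself lies in $\mathcal S$.

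For $r$-element sets, write $U\to U'$ if $\mathcal S$ contains a bijection from $U$ to $U'$. This is a preorder. By aperiodicity, the only bijection $U\to U$ in $\mathcal S$ is the identity, since diagonal matrices could isolate any nontrivial cycle. Consequently $\mathcal S$ contains exactly one bijection from each set to each equivalent set.

Order one set in each equivalence class, and transport the order by these bijections. Every bijection in $\mathcal S$ between equivalent sets then preserves order. When $(d,e)$ is good, number the lanes of $e$ by the order of their entry values. Otherwise number them arbitrarily. Apart from the first step of a run, a step can now be twisted only if it moves strictly forward in the preorder. This happens fewer than $2^k$ times. ∎

### Hazard forces loss of rank

Define the *hazard* of a context by

$$h(\sigma)=\mathbb E_R[s],\qquad s=\|\rho-\mathbf 1\|_2^2+\sum_{a\ne b}|X(a,b)| .$$

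Both $s$ and $h$ are $O(1)$. For a path $w=e_1\cdots e_j$, put $h(w)=\sum_{i=2}^{j-1}h(e_{i-1},e_i)$.

**Lemma 4.** *Let $m>0$, and let $\mathcal W$ be a set of paths from one vertex, none a prefix of another, each with $h(w)\ge m$. Then*

$$\sum_{w\in\mathcal W}\operatorname{vol}(M_w)^{1/r}\le Ce^{-cm}.$$

Proof: Let $\Lambda(w)$ be the sum of $\lambda_e$ along $w$. We prove two weighted bounds and interpolate between them.

For any $r\times k$ matrix $V$, the Cauchy–Binet formula gives $\operatorname{vol}(VM_f)\le(1-\lambda_f)\operatorname{vol}(V\operatorname{diag}(m_f))$. The edges leaving a vertex satisfy $\sum_fm_f=\mathbf 1$. So Brunn–Minkowski gives $\sum_f\operatorname{vol}(V\operatorname{diag}(m_f))^{1/r}\le\operatorname{vol}(V)^{1/r}$. Iterating, and summing over the matrices $V$ that select $r$ rows, we obtain

$$\sum_{w\in\mathcal W}\operatorname{vol}(M_w)^{1/r}e^{\Lambda(w)/r}\le2^k. \tag{4}$$

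Next we claim that, for some constant $c_1>0$, every step satisfies

$$|\det X|^{1/r}\le(1-cs)\exp\!\big(C\lambda_f-c_1\mathbf 1_{\rm bad}+2^{-k}c_1\mathbf 1_{\rm twisted}\big). \tag{5}$$

We may assume $R(f\mid e)>0$. Then $X$ is within $O(\lambda_f)$ of a nonnegative matrix whose entries sum to $r$. Such a matrix has absolute determinant at most 1, with equality only for permutation matrices. There are three cases.

- *The step is bad.* Either $\lambda_f$ is at least a positive constant, or the nonnegative matrix is at least $\theta/2$ from every permutation matrix. By compactness, in both cases $|\det X|^{1/r}\le\exp(-2c_1+C\lambda_f)$ for suitable $c_1$ and $C$. Since $s$ is bounded, (5) holds for small $c$.
- *The step is twisted.* We have $|\det X|^{1/r}\le e^{C\lambda_f}$, and again (5) holds for small $c$.
- *The matrix $X$ is within $\theta$ of the identity.* Put $o_a=\sum_{b\ne a}|X(a,b)|$. The negative entries are $O(\lambda_f)$, so $X(a,a)\le\rho_a-o_a+C\lambda_f$. Row $a$ has Euclidean norm at most $X(a,a)+o_a/2\le\rho_a\exp(-o_a/4+C\lambda_f)$. Also $\prod_a\rho_a\le\exp(-\|\rho-\mathbf 1\|_2^2/8)$, because the $\rho_a$ lie in $[1/2,2]$ and have mean 1. Hadamard's inequality now gives (5).

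Averaging (5) under $R$ shows that, in every context $\sigma$,

$$\sum_f|\det(RX)|^{1/r}\exp\!\big(ch(\sigma)-C\lambda_f+c_1\mathbf 1_{\rm bad}-2^{-k}c_1\mathbf 1_{\rm twisted}\big)\le1 .$$

Iterate this from the context $(e_1,e_2)$. By Lemma 3, a path with $b$ bad steps has at most $2^k(b+1)$ twisted steps. So the indicator terms sum to at least $-c_1$ along any path. By (3),

$$\operatorname{vol}(M_w)^{1/r}\le C|M_{e_1}M_{e_2}|\prod|\det(RX)|^{1/r},$$

where the product runs over the steps from $(e_2,e_3)$ on. Since $\sum_{e_1,e_2}|M_{e_1}M_{e_2}|\le k$, we get

$$\sum_{w\in\mathcal W}\operatorname{vol}(M_w)^{1/r}e^{ch(w)-C\Lambda(w)}\le C. \tag{6}$$

Apply Hölder's inequality to (4) and (6), with weights $1-\beta$ and $\beta$. Choose the constant $\beta>0$ so that the terms in $\Lambda$ cancel. What remains is $\sum_w\operatorname{vol}(M_w)^{1/r}e^{\beta ch(w)}\le C$. ∎

### Stretches with little hazard

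Let $\sigma_t$ be the context of $E_t$. Put $h_t=h(\sigma_t)$ if $E_t$ ends at time $t<H$, and $h_t=0$ otherwise. For a set $T$ of times, $\sigma_T$ denotes the contexts at those times. In the next lemma $T$ may be large.

**Lemma 5.** *There are constants $A,C$ with the following property. Suppose that the system's law $P$ is $n^C$-close to a Markov law $Q$ on its graph. Let $T^\circ\subseteq T$ satisfy $|T\setminus T^\circ|\le n$, and $t+1\in T$ for all $t\in T^\circ$. Then*

$$\sum_{\sigma_T}|P(\sigma_T)-Q(\sigma_T)|\prod_{t\in T^\circ}e^{-Ah_t}\le2^{-n}.$$

Proof: The context $\sigma_t$ is determined by $E_t$ and $E_s$, where $s$ is the time at which $E_t$ starts. Summing over start times shows that the laws of any $d\le n^C/2$ contexts under $P$ and $Q$ are within $H^d2^{-n^C}$.

Let $Q'$ be the Markov chain on contexts that has the same consecutive marginals as $P$. By (1), $\|Q-Q'\|_1\le2H^32^{-n^C}$. It therefore suffices to prove the bound $2^{-n-1}$ with $Q'$ in place of $Q$. We may assume that $P$ and $Q'$ are $n^{C'}$-close as laws of contexts, for any constant $C'$ we wish.

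Given a context $(d,e)$, the hidden distribution at the end of $e$ is a mixture of rows of $\bar M_e$. It thus equals $\alpha B_e$ for a row vector with $|\alpha_a|\le1$ and $\alpha\mathbf 1=1$. So $Q'$ chooses the next edge $f$ with probability $R(f\mid e)\,\alpha\rho$. At contexts of probability zero, take $\alpha$ uniform.

Let $Y$ be the block diagonal matrix $X\oplus(\alpha\rho)$. At times when no edge ends, the context stays fixed, and we set $R=1$ and $Y=I$. Since $\mathbb E_R\rho=\mathbf 1$, the definition of hazard gives

$$\|\mathbb E_R(Y-I)\|+\mathbb E_R\|Y-I\|^2\le Ch_t . \tag{7}$$

By (3), $P-Q'=\nu\,(\prod_tR_tY_t)\,\mathbf 1$, where $\nu=(u\operatorname{diag}(m_{e})L_{e},\,-um_{e})$ for the first edge $e$.

Now sum out the contexts outside $T$. Those after the last time of $T$ contribute nothing, because $\mathbb E_RY\mathbf 1=\mathbf 1$. We are left with an initial row vector and one matrix for each consecutive pair of times in $T$. By (3), each of these matrices has total norm $O(1)$ when summed over the later context. The same holds for the initial vector.

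Define a reference Markov chain $R^T$ on $\sigma_T$. At times in $T^\circ$ it moves by $R$. Elsewhere, and initially, its probabilities are proportional to the norms just mentioned.

Let $\omega=\prod_{t\in T^\circ}e^{-Ah_t}$, and let $F$ be the density of $\omega(P-Q')$ with respect to $R^T$. Then $F$ is $\omega$ times an ordered product, applied to $\mathbf 1$. The factors are the $Y_t$ for $t\in T^\circ$, and at most $n+1$ others of norm $O(1)$.

Define a polynomial $F(z)$ by replacing each of these $Y_t$ with $I+z(Y_t-I)$. For $|z|=2$ and any complex row vector $x$, inequality (7) gives

$$\mathbb E_R\|x(I+z(Y-I))\|_2^2\le(1+Ch_t)\|x\|_2^2\le e^{2Ah_t}\|x\|_2^2,$$

once $A$ is a large constant. Thus $\|F(z)\|_2\le C^{n+1}$ in $L^2(R^T)$. Let $F_j$ be the sum of the coefficients of $F(z)$ up to degree $j$. Cauchy's estimate gives $\|F-F_j\|_2\le C^{n+1}2^{-j}$, which is at most $2^{-n-2}$ for some $j=O(n)$.

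The function $F_j$ is $\omega$ times a sum of at most $H^{j+1}$ terms. Each term is bounded by $2^{O(n)}$ and depends on $O(n)$ contexts. So $\langle F,F_j\rangle$ is the corresponding sum of quantities $(\mathbb E_P-\mathbb E_{Q'})[\omega^2g]$. For large $C'$, Lemma 2 makes it at most $2^{-2n-4}$. Hence

$$\|F\|_2^2\le2^{-2n-4}+2^{-n-2}\|F\|_2 ,$$

and $\|F\|_1\le\|F\|_2\le2^{-n-1}$. ∎

### From local to global agreement

**Theorem 1.** *For every aperiodic structure class $\mathcal S$ there is a constant $C$ with the following property. Let $P$ be the law of an $\mathcal S$-system with horizon $H$, let $Q$ be a Markov law on the same graph, and let $n\ge2+\log_2H$. If $P$ is $n^C$-close to $Q$, then $\|P-Q\|_1\le2^{-n}$.*

Proof: We prove the statement for systems of rank $r$, with a constant $C_r\ge1$, by induction on $r\le k$. For $r=1$, the hidden distribution after an edge depends only on that edge. So $(E_t)$ is a Markov chain under $P$, and (1) applies.

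Let $r\ge2$ and $n_1=(n+1)^{C_{r-1}}$. Let $m$ be a sufficiently large constant multiple of $n_1$.

*Cutting the path.* Given a path, place a *tick* at each time $t$ independently with probability $1-e^{-Ah_t}$. Colour each tick red independently with probability $1/m$. Cut at each red tick whose $m$ preceding ticks exist and are not red. Every piece but the last then has at least $m+1$ ticks, and the rule starts afresh after each cut.

Form a new graph. Its vertices are the source and the old edges, each placed at its end time. Its edges $g$ are the possible pieces $w$, together with their ticks and colours. Such an edge leads from the old edge preceding $w$ (or the source) to the last edge of $w$. Its matrix is $M_g=\kappa_gM_w$, where $\kappa_g$ is the probability of the ticks and colours given the path.

This is an $\mathcal S$-system, and its law $\tilde P$ is that of the cut path under $P$. The law $\tilde Q$ of the cut path under $Q$ is Markov on the new graph. When $g$ ends at time $H$, we replace $M_g$ by a nonnegative matrix of rank at most one with the same row sums. This does not change $\tilde P$.

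*The new system nearly has rank $r-1$.* Fix a new vertex, and consider its outgoing edges that end before time $H$. Split them according to whether $h(w)\ge m/(10A)$.

For those that satisfy this inequality, generate the ticks and colours from independent uniform variables, and condition on these variables. No possible piece is then a prefix of another, so Lemma 4 applies. Averaging bounds their contribution to $\sum_g\operatorname{vol}(M_g)^{1/r}$ by $Ce^{-cm}$.

For the others, at least $m-1$ ticks occur in an initial stretch where the expected number is at most $m/10$. On each fixed complete path, Chernoff's bound gives this event probability at most $Ce^{-cm}$. Since $\operatorname{vol}(M)^{1/r}\le C|M|$, we obtain altogether

$$\sum_g\operatorname{vol}(M_g)^{1/r}\le Ce^{-cm}.$$

Apply the Łojasiewicz inequality on $\{M\in\mathcal S:|M|=1\}$ to the function $\operatorname{vol}(M)^{1/r}$ and the distance from $M$ to the members of $\mathcal S$ of rank below $r$. By homogeneity, there are $M'_g\in\mathcal S$ of rank below $r$ with

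$$|M_g-M'_g|\le C|M_g|^{1-\alpha}\operatorname{vol}(M_g)^{\alpha/r}.$$

For edges ending at time $H$, take $M'_g=M_g$. Since $\sum_g|M_g|\le k$, Hölder's inequality gives $\sum_g|M_g-M'_g|\le Ce^{-cm}$.

Restore the row sums at each vertex by multiplying its matrices on the left by a diagonal matrix within $Ce^{-cm}$ of the identity. This gives an $\mathcal S$-system of rank $r-1$. Replacing one step at a time shows that its law $P'$ satisfies

$$\|P'-\tilde P\|_1\le CHe^{-cm}\le2^{-n_1-1}. \tag{8}$$

*The new system is still locally Markov.* Fix at most $n_1$ times, and put $J=m^3$. The *window* of a time $t$ runs from the $J$-th tick before $t$ to the $J$-th tick at or after $t$. If there are too few ticks on one side, it runs to that end of the episode.

A block of $m+1$ consecutive ticks has the cutting pattern with probability at least $1/(4m)$. So, except with probability $2n_1e^{-m/8}$, each side of each window contains this pattern or reaches the end of the episode. This holds under both laws. In that case the contexts, ticks and colours in the windows determine the new edges at the chosen times.

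It remains to compare the laws of the windows. There are at most $(H+1)^{n_1(2J+2)}$ possibilities for their union $T$ and its set of ticks $K$. For each, the probability of seeing it with contexts $\sigma_T$ is

$$P(\sigma_T)\prod_{t\in K}(1-e^{-Ah_t})\prod_{t\in T\setminus K}e^{-Ah_t},$$

and likewise for $Q$. The colours have the same conditional law in both cases.

Take $T^\circ=\{t\in T\setminus K:t+1\in T\}$, so that $|T\setminus T^\circ|\le n_1(2J+1)$. Apply Lemma 5 with a parameter exceeding $n_1(2J+2)\log_2(H+1)+n_1+2$. This parameter is $n^{O(1)}$, so the hypothesis of the lemma holds when $C_r$ is large. The two laws of the windows are then within $2^{-n_1-2}$. Adding the exceptional probabilities, the marginals of $\tilde P$ and $\tilde Q$ at the chosen times are within $2^{-n_1-1}$.

By (8), $P'$ is $n_1$-close to $\tilde Q$. The induction hypothesis gives $\|P'-\tilde Q\|_1\le2^{-n-1}$, and hence $\|\tilde P-\tilde Q\|_1\le2^{-n}$. Forgetting the cuts, ticks and colours cannot increase this distance. ∎

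## Complexity Analysis

### Computational Complexity

**Theorem 2.** *For every $k$ and every aperiodic structure class $\mathcal S$ of $k\times k$ matrices, there is a constant $C$ with the following property. Given $\varepsilon\le1/2$ and independent episodes of any mixed observability $\mathcal S$-system under a memoryless policy, the learning algorithm with a suitable parameter runs in time*

$$N^{(\log_2(H/\varepsilon))^{C}}$$

*and, with probability at least $0.99$, outputs a law on episodes within $\varepsilon$ of the true law in $\ell_1$.*

Proof: We may assume $N\ge2$. Put $n_0=2+\lceil\log_2(H/\varepsilon)\rceil$. Run the algorithm with $n=n_0^{C'}$, where $C'$ is the constant of Theorem 1, taken to be a positive integer. The memory graph carries an $\mathcal S$-system. By Lemma 1 and Theorem 1, $\|P-\hat Q\|_1\le2^{-n_0}+2^{-n}\le\varepsilon$. The memory is a function of the history, so $\hat Q$ is a law on episodes that can be evaluated and sampled one step at a time. ∎

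The hypothesis concerns only the existence of a suitable hidden representation. In the order-preserving case, for example, the order may be unknown and may differ from one visible state to another.

### Lower Bounds

A *statistical query* algorithm accesses the data by asking for expectations of functions bounded by 1, which it receives within a tolerance $\tau$. Our learner has this form, since it uses the data only through estimated probabilities.

The *noisy parity* problem over $\mathbb F_p$ asks for a secret vector $s$, given pairs $(a,b)$ with $a$ uniform. The label $b$ equals $\langle s,a\rangle$ with probability $1/2$ and is otherwise uniform. In dimension $H$ and for fixed $p$, the best known algorithms take time $2^{O(H/\log H)}$ (Blum, Kalai, and Wasserman 2003).

**Theorem 3.** *The following hold for systems with one visible value, alphabets of constant size, and uniformly random actions.*

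*(a) Let $\mathcal S$ be a periodic structure class. For some prime $p\le k$, noisy parity over $\mathbb F_p$ in dimension $H-1$ reduces in polynomial time to learning $\mathcal S$-systems with $\varepsilon=1/20$. A statistical query learner that makes $q$ queries needs $q/\tau^2\ge2^{\Omega(H)}$.*

*(b) For order-preserving systems with $k=3$ and $\varepsilon=1/H$, a statistical query learner needs $q/\tau^2\ge H^{\Omega(\log H)}$.*

Proof: We use the standard argument of Blum et al. (1994). Suppose that $D$ laws are pairwise more than $2\varepsilon$ apart. Suppose also that their densities with respect to a law $U$, minus 1, are orthogonal and have norm $O(1)$ in $L^2(U)$. Answer every query as under $U$. By Bessel's inequality, each answer is valid for all but $O(\tau^{-2})$ of the laws. The output is correct for at most one, so $q/\tau^2=\Omega(D)$.

(a) A power of a cycle in $\mathcal S$, restricted to one orbit, is a cycle $\psi\in\mathcal S$ of prime length $p$. Identify the orbit with $\mathbb F_p$ and start at 0. At step $t<H$, action $a_t\in\mathbb F_p$ applies $\psi^{s_ta_t}$, and the observation is constant. At step $H$, a sensor reports the hidden value with probability $1/2$ and a uniform value otherwise. Hidden values outside the orbit are never reached, and we let them emit a separate symbol through a diagonal matrix.

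All the matrices lie in $\mathcal S$, and episodes are noisy parity samples. The laws for distinct secrets are at least $1/2$ apart. Orthogonality with respect to the uniform law is the orthogonality of characters. Finally, under a learned law with error $1/20$, the most likely label equals $\langle s,a\rangle$ for at least nine tenths of all $a$. Comparing the predicted labels at $a$ and at $a$ plus a unit vector, for many random $a$, recovers each coordinate of $s$.

(b) Index the hidden values by $-1,0,1$, and start at 0. Let

$$M_0(i,j)=\frac{1+ij/2}{3},\qquad g=(1,-2,1)^\top,\qquad M_{\pm1}=M_0\pm\frac{gg^\top}{150}.$$

These matrices are stochastic. Every $2\times2$ minor of $M_0$ is at least $1/18$, and the perturbation changes it by at most $8/150$. So they are order-preserving. Moreover, $M_0g=0$ and $g^\top M_0=0$.

Let $S$ be a secret set of $\ell=\lfloor\log_{25}(H/2)\rfloor$ steps before the last. At these steps, action $a_t\in\{\pm1\}$ applies $M_{a_t}$. At the other steps the hidden value stays fixed. The only informative observation comes at step $H$ and reports whether the hidden value is 0. Given the actions, this has probability

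$$\tfrac13+\tfrac23\,25^{-\ell}\prod_{t\in S}a_t .$$

Take $U$ to be uniform actions with an independent report of probability $1/3$. The $\binom{H-1}{\ell}$ laws have orthogonal deviations from $U$, and they are $\frac43\,25^{-\ell}>2/H$ apart. ∎

## Final Discussion

We have shown that, within a fixed structure class, cyclic permutation of hidden values is the only obstacle to quasi-polynomial learning from ordinary episodes. The result parallels Schützenberger's (1965) characterization of star-free languages by aperiodic monoids, and its counterpart for constant-depth circuits (Chandra, Fortune, and Lipton 1985). Those results concern finite monoids. Here the semigroup is continuous, and the hidden component also determines the distribution of the observed sequence.

Earlier guarantees without conditioning assumptions cover two-state models (Cryan, Goldberg, and Goldberg 2001) and mixtures of product distributions (Feldman, O'Donnell, and Servedio 2008; Chen and Moitra 2019). They run in polynomial time for a fixed number of hidden values, and so are faster than Theorem 2 on those models. Kwon et al. (2024) obtain sample bounds for control when the hidden value never changes. Sharan et al. (2018) bound the average one-step prediction error for general hidden Markov models, which does not control the law of a whole episode. To our knowledge, no subexponential guarantee for that law was previously known for general order-preserving dynamics without a conditioning assumption.

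Several of our tools have earlier sources. The learner combines state merging (Ron, Singer, and Tishby 1998) with the addition of distinguishing tests (Angluin 1987). Its output is a memory-PSR (James, Wolfe, and Singh 2005) in which every block has rank one. In Lemma 2, the use of two copies of each seed follows Blais, O'Donnell, and Wimmer (2010). The squaring argument comes from the proof that bounded independence fools CNFs (Bazzi 2009; Razborov 2009), in a form attributed to Wigderson. Transferring low-degree approximations through a sampler appears in Chandrasekaran et al. (2026). Theorem 3(a) adapts the parity construction of Kearns et al. (1994).

The exponent in Theorem 2 depends on $k$ and $\mathcal S$, and we have not estimated it, so the algorithm is not proposed as a practical one. The learned model can be much larger than the true one, and its accuracy is guaranteed only under the sampling policy. Our proof also uses a nonnegative hidden representation. Whether a similar dichotomy holds for MO-PSRs without such a representation remains open.
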